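# ASYMPTOTICALLY SHARP CALIBRATION OF EMPIRICAL LIKELIHOOD FOR SIMULATION INPUT UNCERTAINTY UNDER ADAPTIVE DATA COLLECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the empirical likelihood confidence interval for a finite-horizon simulation output when the sample sizes of its $m$ input models depend on the data and may be arbitrarily unbalanced. We assume that the output has a moment of order above two, also when input values are repeated, and that every input has a nonzero first-order effect. The usual $\chi^2_1$ calibration can then fail. With the smallest sample size confined to $[n,ne^L]$, we find the worst-case miscoverage over all adaptive sampling rules as $n,L\to\infty$ with $\log L=O(\log n)$. It tends to $\alpha$ when the ball size is $2\log L+m\log\log L$ plus an explicit constant. If the sample sizes may be selected in hindsight, the coefficient $m$ becomes $2m-1$ and the constant changes. In both cases the leading term is free of $m$.

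## 1 INTRODUCTION

A simulation model is driven by input distributions estimated from data, and a confidence interval (CI) for its output has to reflect the estimation error. The amount of data is often a decision of the analyst, who inspects the current estimates and collects more observations from the sources that seem to matter (Ng and Chick 2006, Song and Nelson 2015). The sample sizes are then random, correlated with the estimation errors, and possibly of very different orders.

Lam and Qian (2016) construct a CI by minimizing and maximizing the performance measure over an empirical likelihood (EL) ball (Owen 1988). Their main result, Theorem 4, shows that a $\chi^2_1$-quantile is the right ball size for any number $m$ of input models. It requires deterministic sample sizes of the same order, and it has error terms in the endpoints that are negligible under sixth moments. Lam and Qian (2017) prove exact coverage for linearized procedures with simulation noise, under eighth moments and balanced sample sizes. Duchi, Glynn, and Namkoong (2021) treat Hadamard differentiable functionals, and He and Lam (2021) obtain higher-order corrections. In all of these results the sample sizes are fixed in advance.

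This paper extends Theorem 4 to data-dependent and unbalanced sample sizes. We keep $m$ and the run lengths fixed, and assume a moment of order $p>2$ and a nonzero first-order effect of each input. Suppose the smallest sample size lies in $[n,ne^L]$, where $n,L\to\infty$ and $\log L=O(\log n)$, and put $\kappa_\alpha=-\log(1-\alpha)$. We show that the worst-case coverage tends to exactly $1-\alpha$ for the following ball sizes.

| Sample sizes | Ball size |
|---|---|
| Fixed in advance | $\chi^2_{1,1-\alpha}$ |
| Chosen by any adaptive rule | $2\log L+m\log\log L-2\log\{\kappa_\alpha\Gamma(m/2)\}$ |
| Chosen in hindsight | $2\log L+(2m-1)\log\log L-2\log\{\kappa_\alpha(m-1)!\sqrt\pi\}$ |

The first row is the calibration of Lam and Qian under weaker moment and balance conditions. The other two rows are our main contribution.

These results should be compared with the literature on sequential inference. For the mean of one source, the last two rows reduce to the theorem of Darling and Erdős (1956). The second row has the same normalization as the squared norm of an $m$-dimensional random walk (Horváth 1993), although our target is a scalar and its dimension effect comes entirely from the allocation. Normal calibration under adaptive sampling is available for stable designs (Lai and Wei 1982), or after reweighting with known sampling probabilities (Hadad et al. 2021). Waudby-Smith et al. (2024) develop asymptotic confidence sequences, and Gao et al. (2026) study anytime-valid EL under adaptive auditing.

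The closest work that we know for arbitrary allocation rules is Kaufmann and Koolen (2021). For exponential families, they build a finite-sample joint region for the $m$ means and project it, paying one iterated logarithm per source. Such a cost is unavoidable for a joint likelihood ratio region, whose threshold must be about $2m\log L$ because each source can be stopped at its own peak. We show that the scalar target needs only $2\log L$, which shortens the interval by an asymptotic factor $\sqrt m$, and we find the next two terms.

We use mixtures of likelihood ratios, following Robbins and Siegmund (1970) and Lai and Siegmund (1977), and the theory of Gaussian extremes of Pickands (1969) and Chan and Lai (2006). The new ingredients are a mixing measure and an allocation rule whose bounds match, and a rounding argument that controls all unbalanced allocations at once.

Section 2 expands the confidence bounds and states the main theorem. Section 3 solves the corresponding problem for Brownian motions. Section 4 transfers the solution to the EL interval, and Section 5 concludes.

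## 2 EMPIRICAL-LIKELIHOOD-BASED CONFIDENCE INTERVAL WITH RANDOM SAMPLE SIZES

The performance measure is
$$Z^*=Z(P_1,\dots,P_m)=\mathbb E[h(\mathbf X_1,\dots,\mathbf X_m)],$$
where the $\mathbf X_i=(X_i(1),\dots,X_i(T_i))$ are independent and $\mathbf X_i$ has i.i.d. entries with law $P_i$. The function $h$, the laws $P_i$, and the numbers $m$ and $T_i$ are fixed. Source $i$ supplies i.i.d. data $X_{i,1},X_{i,2},\dots$ from $P_i$, independently of the other sources.

For sample sizes $\mathbf k=(k_1,\dots,k_m)$, write $\underline k=\min_ik_i$. Let $\mathbf w_i$ be a probability vector on $X_{i,1},\dots,X_{i,k_i}$. The programs of Lam and Qian (2016) with ball size $z^2$ are
$$\mathscr L_{\mathbf k}(z)/\mathscr U_{\mathbf k}(z):=\min/\max\ Z(\mathbf w_1,\dots,\mathbf w_m)\quad\text{subject to}\quad-2\sum_{i=1}^m\sum_{j=1}^{k_i}\log(k_iw_{i,j})\le z^2.\tag{1}$$
We write $\mathscr C_{\mathbf k}(z)=[\mathscr L_{\mathbf k}(z),\mathscr U_{\mathbf k}(z)]$. The centered influence functions and the associated averages and variances are
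$$G_i(x)=\sum_{t=1}^{T_i}\big(\mathbb E[h\mid X_i(t)=x]-Z^*\big),\qquad\sigma_i^2=\operatorname{Var}G_i(X_{i,1}),$$
$$\bar G_i(k)=\frac1k\sum_{j\le k}G_i(X_{i,j}),\qquad\bar G_{\mathbf k}=\sum_i\bar G_i(k_i),\qquad\sigma_{\mathbf k}^2=\sum_i\frac{\sigma_i^2}{k_i}.$$

**Assumption 1** There is $p>2$ such that $\mathbb E|h(\mathbf X_{1,I_1},\dots,\mathbf X_{m,I_m})|^p<\infty$ for all $I_i\in\{1,\dots,T_i\}^{T_i}$, where $\mathbf X_{i,I_i}=(X_i(I_i(1)),\dots,X_i(I_i(T_i)))$.

This is Assumption 2 of Lam and Qian (2016) with a real exponent. Without loss of generality we take $p<4$.

### 2.1 A Uniform Expansion of the Confidence Bounds

Random sample sizes call for an expansion that holds for all $\mathbf k$ at once. We start with a linear objective. Put $v_{i,j}=k_iw_{i,j}-1$ and $\varphi(v)=v-\log(1+v)$. The constraints in (1) become
$$\sum_jv_{i,j}=0\ \text{ for all }i,\qquad\sum_{i,j}\varphi(v_{i,j})\le z^2/2.\tag{2}$$

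**Lemma 1** Every $v$ satisfying (2) has $\|v\|_2\le z+z^2$. If $\sum_jc_{i,j}=0$ for all $i$, the maximum of $\sum c_{i,j}v_{i,j}$ subject to (2) differs from $z\|c\|_2$ by at most $z^2\|c\|_\infty$.

*Proof.* From $\varphi(v)\ge v^2/(2+2|v|)$ we get $|v|\le\sqrt{2\varphi(v)}+2\varphi(v)$. This gives the first claim and, by the Cauchy–Schwarz inequality, the upper bound on the maximum.

For the lower bound, assume $c\ne0$. Let $x=z\|c\|_\infty/\|c\|_2$ and $v=zc/((1+x)\|c\|_2)$. Then $|v_{i,j}|\le x/(1+x)$, so the inequality $\varphi(v)\le v^2/(2-2|v|)$ shows that $v$ is feasible. Its value is $z\|c\|_2/(1+x)\ge z\|c\|_2-z^2\|c\|_\infty$. □

For the nonlinear part, call the arguments $q=(i,t)$ of $h$ *slots*. If slot $q$ belongs to model $i$, write $k_q,P_q,X_{q,j}$ for $k_i,P_i,X_{i,j}$. For a set $A$ of slots, let $h_A$ be $h$ with the other slots integrated against their true laws. For disjoint sets $A,D$ of slots, define
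$$\psi(j_A,j_D)=\int h_{A\cup D}\prod_{q\in A}d(\delta_{X_{q,j_q}}-P_q)\prod_{q\in D}d\delta_{X_{q,j_q}},\qquad Q_{A,D}(\mathbf k)=\sum_{j_D}\Big(\sum_{j_A}\psi(j_A,j_D)\Big)^2,$$
where each $j_q$ runs from $1$ to $k_q$.

**Lemma 2** Under Assumption 1, $\sup_{\mathbf k}Q_{A,D}(\mathbf k)\prod_{q\in A\cup D}k_q^{-6/5}<\infty$ almost surely.

*Proof.* Only the models with a slot in $A\cup D$ are involved. For these, restrict $k_i$ to $[2^{r_i},2^{r_i+1})$. Then $\{1,\dots,k_i\}$ is a disjoint union of at most $r_i+1$ proper dyadic subintervals of $\{1,\dots,2^{r_i+1}\}$, and each index lies in $r_i+1$ such subintervals.

Split the inner sum accordingly, apply the Cauchy–Schwarz inequality, and enlarge the result to a sum over all products of dyadic subintervals. This gives
$$\mathbb E\max_{\mathbf k}Q_{A,D}(\mathbf k)\le\prod_{q\in A}(r_q+1)^2\sum_{j_A,j_A',j_D}\big|\mathbb E\,\psi(j_A,j_D)\psi(j_A',j_D)\big|,$$
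where the indices now run up to $2^{r_q+1}$.

The expectations are bounded by Assumption 1. They vanish if an observation listed in $j_A$ or $j_A'$ occurs only once in $(j_A,j_A',j_D)$. In each remaining term, the number of distinct observations from model $i$ is at most the number of its slots in $A\cup D$. There are therefore $O(\prod_{q\in A\cup D}2^{r_q})$ such terms. After multiplication by $\prod_q2^{-6r_q/5}$, the bounds are summable over the $r_i$. □

**Theorem 1** Under Assumption 1, almost surely as $\underline k\to\infty$, uniformly in $\mathbf k$ and $0\le z\le\log\underline k$,
$$\mathscr L_{\mathbf k}(z)/\mathscr U_{\mathbf k}(z)=Z^*+\bar G_{\mathbf k}\mp z\sigma_{\mathbf k}+O\big(\underline k^{-1+1/p}\log^2\underline k\big),$$
where the minus sign is for $\mathscr L$ and the plus sign for $\mathscr U$.

*Proof.* Let $\hat P_i$ be the empirical distribution. Write $\mathbf w_i=P_i+(\hat P_i-P_i)+(\mathbf w_i-\hat P_i)$ in every slot and expand. With $c_{i,j}=(G_i(X_{i,j})-\bar G_i(k_i))/k_i$, we obtain
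$$Z(\mathbf w)=Z^*+\bar G_{\mathbf k}+\sum_{i,j}c_{i,j}v_{i,j}+\sum_{|A|+|D|\ge2}\ \prod_{q\in A\cup D}k_q^{-1}\sum_{j_D}\prod_{q\in D}v_{q,j_q}\sum_{j_A}\psi(j_A,j_D).$$
The term indexed by $(A,D)$ is at most $\|v\|_2^{|D|}Q_{A,D}(\mathbf k)^{1/2}\prod k_q^{-1}$ in absolute value. By Lemmas 1 and 2, the last sum is $O(\underline k^{-3/4})$, uniformly over feasible $v$.

The Borel–Cantelli lemma gives $\|c\|_\infty=O(\underline k^{-1+1/p})$. By the Marcinkiewicz–Zygmund strong law, the sample variance of $G_i$ is $\sigma_i^2+O(k_i^{-1+2/p})$. Hence
$$\big|\|c\|_2-\sigma_{\mathbf k}\big|\le\big|\|c\|_2^2-\sigma_{\mathbf k}^2\big|^{1/2}=O(\underline k^{-1+1/p}).$$
Now apply Lemma 1 to $c$ and $-c$. □

The $\chi^2_1$ calibration follows whenever the sample sizes are asymptotically deterministic.

**Corollary 1** Let Assumption 1 hold. Let $\mathbf k$ run through a deterministic sequence with $\underline k\to\infty$ and $\liminf\underline k\sigma_{\mathbf k}^2>0$. If the random sizes $\mathbf N$ satisfy $N_i/k_i\to1$ in probability for all $i$, then $P(Z^*\in\mathscr C_{\mathbf N}(z))\to P(\chi_1^2\le z^2)$ for every fixed $z$.

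*Proof.* As in Anscombe (1952), Kolmogorov's inequality gives $\bar G_{\mathbf N}-\bar G_{\mathbf k}=o_p(\underline k^{-1/2})$. Also $\sigma_{\mathbf N}/\sigma_{\mathbf k}\to1$ in probability, and $\bar G_{\mathbf k}/\sigma_{\mathbf k}$ is asymptotically standard normal. Apply Theorem 1. □

The variance condition holds for balanced sample sizes if some $\sigma_i>0$, which is the setting of Theorem 4 of Lam and Qian (2016). It holds without any balance if all $\sigma_i>0$. The next example shows that general sampling rules behave differently.

**Proposition 1** Let Assumption 1 hold and let all $\sigma_i>0$. Let $N_i$ be the first $k$ with $\sum_{j\le k}G_i(X_{i,j})\ge\sigma_i^2\sqrt n$. Then, for fixed $z$, $P(Z^*\in\mathscr C_{\mathbf N}(z))\to P(\chi_m^2\le z^2)$ as $n\to\infty$.

*Proof.* By Donsker's theorem and the law of the Brownian first passage time, the variables $n\sigma_i^2/N_i$ converge to independent $\chi_1^2$ variables. The overshoots are at most $\max_{j\le N_i}|G_i(X_{i,j})|=o_p(\sqrt n)$. Thus $\bar G_{\mathbf N}=(1+o_p(1))\sqrt n\,\sigma_{\mathbf N}^2$, and $(\bar G_{\mathbf N}/\sigma_{\mathbf N})^2$ converges to $\chi_m^2$. Apply Theorem 1. □

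Under this rule a nominal 95% CI has limiting coverage of about 85% with two inputs and 43% with five.

### 2.2 Calibration under Data-dependent Sample Sizes

Call an almost surely finite random vector $\mathbf N$ *adaptive* if each event $\{\mathbf N=\mathbf k\}$ is determined by $\{X_{i,j}:j\le k_i,\ i\le m\}$ and a random seed independent of the data. This covers every *sequential rule*, which uses the observations so far and the seed to decide whether to stop and which source to sample next.

Let $\mathcal W=\{\mathbf k:n\le\underline k\le ne^L\}$. Only the smallest sample size is bounded above. Define
$$\alpha_n^{\rm ad}(z,L)=\sup_{\mathbf N\text{ adaptive}}P\big(\mathbf N\in\mathcal W,\ Z^*\notin\mathscr C_{\mathbf N}(z)\big),$$
$$\alpha_n^{\rm all}(z,L)=P\big(Z^*\notin\mathscr C_{\mathbf k}(z)\text{ for some }\mathbf k\in\mathcal W\big).$$
The supremum includes rules tailored to the true distributions, as a guarantee for all rules must. A rule can stop at its first miss, so $\alpha_n^{\rm ad}$ also bounds the error of monitoring the CI continuously within $\mathcal W$. The quantity $\alpha_n^{\rm all}$ is the worst-case error when the sample sizes are selected after seeing all the data.

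The two rates that govern these probabilities are
$$a(z)=\frac{z^me^{-z^2/2}}{2^{m/2}\Gamma(m/2)},\qquad b(z)=\frac{z^{2m-1}e^{-z^2/2}}{2^{m-1}(m-1)!\sqrt{2\pi}}.$$

**Theorem 2** Let Assumption 1 hold and let all $\sigma_i>0$.

(a) For every fixed $L>0$,
$$\lim_{z\to\infty}\limsup_{n\to\infty}\left|\frac{\alpha_n^{\rm ad}(z,L)}{La(z)}-1\right|=0,\qquad\lim_{z\to\infty}\limsup_{n\to\infty}\left|\frac{\alpha_n^{\rm all}(z,L)}{Lb(z)}-1\right|=0.$$

(b) Let $n,L,z\to\infty$ with $\log L=O(\log n)$, and let $0<\kappa<\infty$. If $La(z)\to\kappa$, then $\alpha_n^{\rm ad}(z,L)\to1-e^{-\kappa}$. If $Lb(z)\to\kappa$, then $\alpha_n^{\rm all}(z,L)\to1-e^{-\kappa}$.

The statements on $\alpha_n^{\rm ad}$ also hold with the supremum restricted to sequential rules.

Substitution in part (b) gives ball sizes that involve no unknown quantity.

**Corollary 2** Let Assumption 1 hold, let all $\sigma_i>0$, and fix $\alpha\in(0,1)$. As $n,L\to\infty$ with $\log L=O(\log n)$,
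$$\alpha_n^{\rm ad}(z,L)\to\alpha\quad\text{for}\quad z^2=2\log L+m\log\log L-2\log\{\kappa_\alpha\Gamma(m/2)\},$$
$$\alpha_n^{\rm all}(z,L)\to\alpha\quad\text{for}\quad z^2=2\log L+(2m-1)\log\log L-2\log\{\kappa_\alpha(m-1)!\sqrt\pi\}.$$

## 3 THE BROWNIAN PROBLEM

Let $B_1,\dots,B_m$ be independent standard Brownian motions. The time $s_i$ will correspond to $k_i/\sigma_i^2$. For $s\in(0,\infty)^m$ put
$$V(s)=\sum_i\frac1{s_i},\qquad u_i(s)=\frac1{s_iV(s)},\qquad Y(s)=\frac1{\sqrt{V(s)}}\sum_i\frac{B_i(s_i)}{s_i},\qquad\ell(s)=\log\min_i\sigma_i^2s_i.$$

Throughout this section, $a=a(z)$, $b=b(z)$, and $I$ is a closed interval of length $L$. We fix $L_0,K_0>0$ and $0<\delta<\min(1/m,L_0/2)$. Positive constants $c,C$ depend only on $m,L_0,K_0$ and the $\sigma_i$. The symbol $o(1)$ refers to $z\to\infty$ with $\delta$ fixed, and is uniform in everything else. Note that $|\ell(s)+\log V(s)|\le C$.

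For $\theta\in\mathbb R^m$ let
$$M_\theta(s)=\exp\sum_i\big(\theta_iB_i(s_i)-\theta_i^2s_i/2\big).$$
Given $s$ and $y>0$, set $\theta_i^y=y/(s_i\sqrt V)$. Expanding the quadratic around $\theta^y$ gives
$$\log M_\theta(s)=yY(s)-\frac{y^2}2+\sum_i(\theta_i-\theta_i^y)\Big(B_i(s_i)-\frac y{\sqrt V}\Big)-\frac12\sum_is_i(\theta_i-\theta_i^y)^2.\tag{3}$$

One mixing measure serves for both the upper and the lower bound. For $\theta\in(0,\infty)^m$ let
$$r=\sum_i\theta_i,\qquad s_i^*(\theta)=\frac{z^2}{r\theta_i},\qquad\Pi(d\theta)=e^{-z^2/2}\prod_i\Big(\frac{s_i^*(\theta)}{2\pi}\Big)^{1/2}d\theta.$$
Then $V(s^*)=r^2/z^2$, $u(s^*)=\theta/r$, and $s^*(\theta^z)=s$. In the coordinates $\theta=ru$,
$$\Pi(d\theta)=e^{-z^2/2}z^m(2\pi)^{-m/2}\prod_iu_i^{-1/2}\,du\,\frac{dr}r.$$
The integral of $\prod u_i^{-1/2}$ over the simplex is $\pi^{m/2}/\Gamma(m/2)$. Also, $\ell(s^*)$ equals $-2\log r$ plus a function of $u$. Consequently,
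$$\text{the image of }\Pi\text{ under }\theta\mapsto(\ell(s^*),u(s^*))\text{ is }\ \frac a2\,d\ell\otimes\operatorname{Dirichlet}(\tfrac12,\dots,\tfrac12).\tag{4}$$

We also use the box $\mathcal K=\{\theta:\sqrt{s_i}\,|\theta_i-\theta_i^y|\le\sqrt z\text{ for all }i\}$. Suppose $y/z\to1$ and $\min_iu_i(s)\ge\delta/2$. Since $\sqrt{s_i}\,\theta_i^y=y\sqrt{u_i}$, we have on $\mathcal K$
$$s_i^*(\theta)=(1+o(1))s_i,\qquad\Pi(d\theta)=(1+o(1))e^{-z^2/2}\prod_i\Big(\frac{s_i}{2\pi}\Big)^{1/2}d\theta.\tag{5}$$

### 3.1 Upper Bound for Adaptive Rules

Call a random vector $S\in[0,\infty)^m$ *admissible* if $\mathbb EM_\theta(S)\le1$ for all $\theta\in\mathbb R^m$. We set $\ell(S)=-\infty$ if a coordinate is zero. We first show that unbalanced allocations contribute little.

**Lemma 3** For admissible $S$ and large $z$,
$$P\big(\ell(S)\in I,\ |Y(S)|>z,\ \min_iu_i(S)<\delta\big)\le C(1+L)(\sqrt\delta+1/z)\,a.$$

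*Proof.* The event is empty if $m=1$, so let $m\ge2$. Fix the paths and a point $s$ with $\ell(s)\in I$, $Y(s)>z$ and $\min_iu_i<\delta$. Choose $\Lambda\in\{e^{l/z}:l\in\mathbb Z\}$ with $y:=\Lambda\sqrt V\in[z-1,z]$. As $s$ varies, at most $Cz(1+L)$ values of $\Lambda$ are needed.

Put $x_i=y\sqrt{u_i}=\Lambda/\sqrt{s_i}$, so that $\theta_i^y=x_i^2/\Lambda$. Round $x_i$ at random to $J_i\in\{\lfloor x_i\rfloor,\lfloor x_i\rfloor+1\}$ in such a way that $J_i^2$ has mean $x_i^2$. The variance of $J_i^2$ is at most $x_i^2$ if $x_i<1$, and at most $(2\lfloor x_i\rfloor+1)^2/4\le9x_i^2/4$ otherwise.

Thus $\theta_i=J_i^2/\Lambda$ has mean $\theta_i^y$ and satisfies $s_i\operatorname{Var}\theta_i\le9/4$. Averaging (3) over the rounding shows that some outcome $J$ has
$$\log M_\theta(s)\ge yz-y^2/2-9m/8\ge z^2/2-C.$$

This $J$ is a vector of nonnegative integers with $|\|J\|_2-z|\le1+\sqrt m$ and $\min_iJ_i\le z\sqrt\delta+1$. There are at most $C(z\sqrt\delta+1)z^{m-2}$ such vectors. Indeed, a largest coordinate is at least $cz$, so it has at most $C$ possible values given the others.

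Markov's inequality bounds the probability associated with each pair $(\Lambda,J)$ by $Ce^{-z^2/2}$. Sum over the pairs, and use $-\theta$ for the case $Y(s)<-z$. □

**Proposition 2** Uniformly over admissible $S$ and intervals $I$ with $L_0\le L\le K_0/a$,
$$P(\ell(S)\in I,\ |Y(S)|>z)\le(1+o(1))(1-e^{-aL}).$$

*Proof.* Write $I=[\ell_0,\ell_1]$. Let $\omega(x)=e^{-a(\ell_1-x)}$ on $[\ell_0-\delta,\ell_1+\delta]$, and $\omega=0$ elsewhere. Define
$$f(s)=\int\big(M_\theta(s)+M_{-\theta}(s)\big)\,\omega\big(\ell(s^*(\theta))\big)\,\Pi(d\theta).$$
By admissibility and (4), for large $z$,
$$\mathbb Ef(S)\le a\int\omega\le1-e^{-aL}+3a\delta.$$

Suppose that $\ell=\ell(s)\in I$, $\min_iu_i(s)\ge\delta$ and $|Y(s)|>z$. We claim that $f(s)\ge1-o(1)$. By symmetry assume $Y(s)>z$. We bound the contributions of two disjoint regions.

The first is $\mathcal K$ with $y=z$. There $\omega(\ell(s^*))=(1+o(1))\omega(\ell)$, and (5) lets us replace the density of $\Pi$ by a constant. The box is symmetric about $\theta^z$, so the linear term in (3) can only increase the integral. The remaining normalized Gaussian integral tends to one. This region contributes at least $(1-o(1))\omega(\ell)$.

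The second is $\{\theta:\ell(s^*(\theta))\ge\ell+3\log z\}$. There
$$\sum_i\theta_i^2s_i\le r^2\max_is_i\le\frac{z^2V(s^*)}{\delta V(s)}\le\frac C{\delta z},$$
so $M_\theta+M_{-\theta}\ge2-o(1)$. By (4) and the identity $a\int_\ell^{\ell_1}\omega=1-\omega(\ell)$, this region contributes at least $1-\omega(\ell)-3a\log z-o(1)$. Adding the two contributions proves the claim.

Markov's inequality and Lemma 3 now bound the probability by
$$(1+o(1))(1-e^{-aL}+3a\delta)+C(1+L)(\sqrt\delta+1/z)a.$$
In the stated range, $(1+L)a\le C(1-e^{-aL})$. Let $z\to\infty$ and then $\delta\to0$. □

### 3.2 A Rule that Attains the Bound

A *strategy* consists of a bounded number of moves. Each move selects one $B_i$ on the basis of what has been revealed, and reveals it further up to a bounded stopping time. The strategy ends at the vector $S$ of revealed times.

The linear term in (3) vanishes for $y=Y(s)$ when all the $B_i(s_i)$ are equal and positive. This suggests running all sources up to a common level and raising that level slowly.

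Let $g=\sqrt z$, and let $q_\delta$ be the probability of $\{\min_iu_i\ge\delta\}$ under the Dirichlet law in (4).

**Lemma 4** Let $J=[\ell',\ell'']$ with $L_0\le|J|\le z$, and put $t_0=e^{\ell'-g}$ and $t_2=e^{\ell''+g}$. Condition on all paths up to time $t_0$, and suppose $\max_i|B_i(t_0)|\le z^2\sqrt{t_0}$. There is a strategy that reveals nothing beyond $t_2$ and ends with $\ell(S)\in J$ and $|Y(S)|>z$ with conditional probability at least $(1-o(1))q_\delta a(|J|-2\delta)$.

*Proof.* Put $t_1=z^4t_0$. The strategy is as follows, and it aborts if any source reaches time $t_2$.

1. Run $B_1$ to the first time $\rho\ge t_1$ with $|B_1(\rho)|\ge\sqrt{z\rho}$, and let $\varepsilon$ be the sign of $B_1(\rho)$. Run the other sources to time $\rho$.
2. Set $\Lambda_l=z^{3/4}\sqrt\rho\,(1+z^{-3})^l$. Abort unless $\varepsilon B_i(\rho)<\Lambda_0$ for all $i$.
3. For $l=0,1,\dots$, run each $B_i$ to the first time $s_i^l\ge\rho$ at which $\varepsilon B_i=\Lambda_l$. Stop at the first $l$ for which $|Y(s^l)|=\Lambda_l\sqrt{V(s^l)}$ exceeds $z$.

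The number of moves is bounded because $V\ge1/t_2$. For large $z$ we have $|Y(s^0)|\le\sqrt m\,z^{3/4}<z$, and $V(s^l)$ decreases in $l$. On stopping, therefore,
$$z<|Y(S)|\le z(1+z^{-3}).\tag{6}$$
Let $E$ be the event that the strategy stops without aborting, with $\ell(S)\in J$ and $\min_iu_i(S)\ge\delta/2$.

*The event $E$ is likely under a drift.* Let
$$\Theta=\{\theta\in(0,\infty)^m:\min_i\theta_i/r\ge\delta,\ \ell(s^*(\theta))\in[\ell'+\delta,\ell''-\delta]\}.$$
Let $P_\theta$ give each $B_i$ the drift $\theta_i$ on $[t_0,t_2]$. For $\theta\in\Theta$, the relation $V(s^*)=r^2/z^2$ gives
$$r\sqrt{t_0}\le Cze^{-g/2},\qquad r\sqrt{t_2}\ge cze^{g/2}.\tag{7}$$
In particular $|B_i(t_0)-\theta_it_0|\le2\sqrt{t_1}$. Apply the reflection principle on $O(z)$ dyadic time intervals. With $P_\theta$-probability at least $1-Cze^{-c\sqrt z}$,
$$|B_i(t)-\theta_it|\le z^{1/4}\sqrt t\quad\text{for all }i\text{ and all }t\in[t_1,t_2].\tag{8}$$

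Assume (8). By (7), Step 1 ends with $t_1<\rho<t_2$, $\varepsilon=1$ and $\theta_1\sqrt\rho\le2\sqrt z$. Hence $r\sqrt\rho\le2\sqrt z/\delta$. It follows that Step 2 does not abort and that $\Lambda_0r=o(z^2)$. Again by (7), every $B_i$ reaches every level $\Lambda_l\le4z^2/r$ before time $t_2$.

At such a level, $x_i=\Lambda_l/\sqrt{s_i^l}$ satisfies $|x_i-\Lambda_l\theta_i/x_i|\le z^{1/4}$ by (8). This implies
$$\big|x_i-\sqrt{\Lambda_l\theta_i}\big|\le z^{1/4},\qquad\big|Y(s^l)-\sqrt{\Lambda_lr}\big|\le\sqrt m\,z^{1/4}.$$
The strategy thus stops at a level $\Lambda=(1+o(1))z^2/r$, with $S_i=\Lambda^2/x_i^2=(1+o(1))s_i^*(\theta)$. Hence $P_\theta(E)\to1$ uniformly on $\Theta$. By symmetry the same holds for $P_{-\theta}(E)$.

*Change of measure.* Girsanov's theorem, applied move by move, gives
$$P_{\pm\theta}(E)=\frac{\mathbb E[M_{\pm\theta}(S);E]}{M_{\pm\theta}(t_0,\dots,t_0)}.$$
The denominator is $1+o(1)$ by (7) and the bound on $B_i(t_0)$. Put $f(s)=\int_\Theta(M_\theta(s)+M_{-\theta}(s))\,\Pi(d\theta)$. Integrating over $\Theta$ and using (4) gives
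$$\mathbb E[f(S);E]\ge(1-o(1))q_\delta a(|J|-2\delta).$$

It remains to show that $f(S)\le1+o(1)$ on $E$. By symmetry take $\varepsilon=1$. Use (3) with $y=Y(S)$. The linear term vanishes, and (6) gives, for every $\theta\in\mathbb R^m$,
$$\log M_\theta(S)=\frac{z^2}2+o(1)-\frac12\sum_iS_i(\theta_i-\theta_i^y)^2.$$
By (5), the box $\mathcal K$ contributes at most $1+o(1)$ to $f(S)$. Outside $\mathcal K$, and in particular on $-\Theta$, we have $M_\theta(S)\le Ce^{z^2/2-z/2}$. Since $2\Pi(\Theta)\le az$, the rest contributes $O(z^{m+1}e^{-z/2})$. □

**Proposition 3** Uniformly over intervals $I$ with $L_0\le L\le K_0/a$, there is a strategy with
$$P(\ell(S)\in I,\ |Y(S)|>z)\ge(1-o(1))(1-e^{-aL}).$$

*Proof.* If $L\le z$, apply Lemma 4 with $J=I$. Its starting condition has probability tending to one.

If $L>z$, cut $I$ into $K=\lceil L/z\rceil$ equal intervals and remove a piece of length $g$ from both ends of each. The time $t_2$ of one shortened interval is then the time $t_0$ of the next. Apply Lemma 4 to them in order, stopping at the first success. After a failure, run all sources to $t_2$.

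The probability that some starting condition fails is at most $2mKe^{-z^4/2}=o(a)$. The overall success probability is therefore at least
$$1-\big(1-(1-o(1))q_\delta aL/K\big)^K-o(a).$$
In both cases let $z\to\infty$ and then $\delta\to0$, so that $q_\delta\to1$. □

### 3.3 Selection in Hindsight

We use the following special case of Theorem 2.1 of Chan and Lai (2006), which extends Pickands (1969). Write $|t|=\sum_i|t_i|$. Let $\xi$ be a continuous, centered, unit-variance Gaussian field on a neighborhood of a compact Jordan measurable set $D\subset\mathbb R^m$ of positive volume. Suppose its correlation is $1-(1+o(1))\beta(t)|t'-t|$ as $t'\to t$, uniformly in $t$, where $\beta$ is continuous and positive. Then
$$P\Big(\sup_D\xi>z\Big)\sim\frac{z^{2m-1}e^{-z^2/2}}{\sqrt{2\pi}}\int_D\beta(t)^m\,dt.\tag{9}$$
The local constant is $\beta(t)^m$ because the tangent field is a sum of $m$ independent Brownian motions with drift, and the Brownian Pickands constant is one.

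**Proposition 4** Uniformly over intervals $I$ with $L_0\le L\le K_0/b$,
$$P\Big(\sup_{\ell(s)\in I}|Y(s)|>z\Big)=(1+o(1))(1-e^{-bL}).$$

*Proof.* Put $t_i=1/s_i$ and $W_i(t)=tB_i(1/t)$, and extend the $W_i$ to independent two-sided Brownian motions. Then $Y(s)=\xi(t):=|t|^{-1/2}\sum_iW_i(t_i)$. On $\mathbb R^m\setminus\{0\}$ this field has correlation
$$\frac{|t|+|t'|-|t-t'|}{2\sqrt{|t||t'|}},$$
so (9) applies with $\beta(t)=1/(2|t|)$.

For an interval $J$ let $D_J=\{t\ge0:\log\max_i(t_i/\sigma_i^2)\in J\}$ and $E_J^\pm=\{\sup_{D_J}(\pm\xi)>z\}$. We need the probability of $E_{-I}^+\cup E_{-I}^-$. By scaling, such probabilities depend only on the length of the interval. Since $\int_{D_J}|t|^{-m}dt=|J|/(m-1)!$, formula (9) gives
$$P(E_J^\pm)=(1+o(1))\,b|J|/2.\tag{10}$$
By monotonicity in $|J|$, this is uniform for $|J|$ in compact subsets of $(0,\infty)$.

Next let $L_0\le|J|\le z$. Cut $J$ into equal cells of length between $c_0=\min(L_0,1/2)$ and $1$. Two events with the same sign on adjacent cells intersect with probability $o(b)$, by (10) applied to both cells and to their union.

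For nonadjacent cells, let $t'$ lie in the higher one and let $i$ maximize $t_i'/\sigma_i^2$. Then $t_i\le e^{-c_0}t_i'$ and $t_i'\ge c|t'|$. Thus $\sum_l\min(t_l,t_l')$ is at most $|t|$ and at most $(1-c)|t'|$, and the correlation is at most some $\varrho<1$. For events with opposite signs, on any two cells, the relevant correlation is nonpositive.

In these two cases, the Borell–TIS inequality for the sum of the two signed fields bounds the probability of the intersection by
$$\exp\{-(2z-C)^2/(4+4\varrho)\}=o(b/z^2).$$
Bonferroni's inequalities now give
$$P(E_J^+\cup E_J^-)=(1+o(1))\,b|J|\quad\text{uniformly for }L_0\le|J|\le z.\tag{11}$$
This settles the case $L\le z$.

For $L>z$, cut $-I$ into $K=\lceil L/z\rceil$ equal intervals $[d_{j-1},d_j]$, and put $J_j=[d_{j-1}+g,d_j-g]$. By (11), the removed pieces contribute $O(Kgb)=o(bL)$.

On $D_{J_j}$, replace $W_i(t_i)$ by $W_i(t_i)-W_i(\min(t_i,e^{d_{j-1}}))$. For large $z$ the modified field uses only increments on $[e^{d_{j-1}},e^{d_j}]$, so the $K$ modified fields are independent. Outside an event of probability $CKe^{-z^4/2}=o(b)$, they all differ from $\xi$ by at most $Cz^2e^{-g/2}=o(1/z)$.

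Changing $z$ by $o(1/z)$ multiplies $b$ by $1+o(1)$. By (11), the required probability is therefore
$$1-\big(1-(1+o(1))bL/K\big)^K+o(bL)=(1+o(1))(1-e^{-bL}).\qquad\square$$

## 4 PROOF OF THE MAIN THEOREM

The coupling of the data with Brownian motions must preserve what a rule knows at each step. We therefore use the Skorokhod embedding.

*Embedding.* The centered variable $G_i(X_{i,j})/\sigma_i^2$ has the law of a Brownian motion stopped on leaving an independent random interval. The mean duration is $1/\sigma_i^2$ (Kallenberg 2002, Chapter 14). By the transfer theorem (Kallenberg 2002, Theorem 6.10), the stopped path can be realized as a function of $X_{i,j}$ and an independent uniform variable $U_{i,j}$.

Concatenating these pieces gives independent Brownian motions $B_i$ and times $\tau_{i,k}$ with
$$B_i(\tau_{i,k})=k\,\bar G_i(k)/\sigma_i^2.$$
Given its interval, each piece is a bounded martingale. The inequalities of Doob and Burkholder–Davis–Gundy show that its maximal absolute value has a finite $p$-th moment and its duration has a finite $(p/2)$-th moment. Optional stopping shows that $\exp(\theta\Delta B-\theta^2\Delta\tau/2)$ has mean one over each piece.

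*Approximation.* Say that $s$ *matches* $\mathbf k$ if $\tau_{i,k_i-1}\le s_i\le\tau_{i,k_i}$ for all $i$. Almost surely, $\tau_{i,k}=k/\sigma_i^2+O(k^{2/p})$, the $k$-th piece oscillates by $O(k^{1/p})$, and $\bar G_i(k)=O(k^{-1/2}\log k)$. For matching pairs it follows that
$$\sigma_i^2s_i/k_i=1+O(k_i^{-1+2/p}),\qquad B_i(s_i)/s_i=\bar G_i(k_i)+O(k_i^{-1+1/p}).$$
Since $\sigma_{\mathbf k}\ge\underline k^{-1/2}\min_i\sigma_i$, we obtain, uniformly in $\mathbf k$,
$$Y(s)=\bar G_{\mathbf k}/\sigma_{\mathbf k}+O(\underline k^{-1/2+1/p}).$$

Fix $0<\gamma<1/2-1/p$ and put $\eta=n^{-\gamma}$. Combine the last estimates with Theorem 1. With probability tending to one, every matching pair with $\underline k\ge n$ or $\ell(s)\ge\log n$ satisfies $|\ell(s)-\log\underline k|\le\eta$ and, for all $z\le\frac12\log n$,
$$|Y(s)|>z+\eta\ \Longrightarrow\ Z^*\notin\mathscr C_{\mathbf k}(z)\ \Longrightarrow\ |Y(s)|>z-\eta.\tag{12}$$
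Let $I^+$ and $I^-$ be $[\log n,\log n+L]$ enlarged and shortened, respectively, by $\eta$ at both ends.

*Upper bound for adaptive rules.* Let $\mathbf N$ be adaptive, take the $U_{i,j}$ independent of its seed, and write $\tau_{\mathbf k}=(\tau_{i,k_i})_i$. The variable $M_\theta(\tau_{\mathbf k})$ is a product of independent factors of mean one, with one factor for each observation. For $\mathbf k\le\mathbf k'$ coordinatewise, adaptivity gives
$$\mathbb E[M_\theta(\tau_{\mathbf k});\mathbf N=\mathbf k]=\mathbb E[M_\theta(\tau_{\mathbf k'});\mathbf N=\mathbf k].$$
Sum over $\mathbf k\le\mathbf k'$ and let all coordinates of $\mathbf k'$ grow. This shows that $S=\tau_{\mathbf N}$ is admissible.

By (12), Proposition 2 with level $z-\eta$ and interval $I^+$ bounds $\alpha_n^{\rm ad}$ from above, up to a term that vanishes as $n\to\infty$ and does not depend on the rule.

*Lower bound for adaptive rules.* Take the strategy of Proposition 3 with level $z+\eta$ and interval $I^-$. A sequential rule with seed $(U_{i,j})$ can carry it out, by requesting the next observation from source $i$ whenever the strategy needs more of $B_i$. The final $S$ matches the final $\mathbf N$. By (12), success of the strategy implies $\mathbf N\in\mathcal W$ and $Z^*\notin\mathscr C_{\mathbf N}(z)$, outside an event of vanishing probability.

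*Hindsight.* Every $\mathbf k$ matches some $s$, and every $s\in(0,\infty)^m$ matches some $\mathbf k$. Up to a vanishing term, (12) therefore places $\alpha_n^{\rm all}$ between the probabilities in Proposition 4 for $(z+\eta,I^-)$ and $(z-\eta,I^+)$.

*Limits.* For part (a), let $n\to\infty$ and then $z\to\infty$, and use $1-e^{-x}\sim x$ as $x\to0$. In part (b) we have $z^2\sim2\log L=O(\log n)$. Thus (12) applies and $z\eta\to0$, so $a(z\pm\eta)\sim a(z)$ and $b(z\pm\eta)\sim b(z)$. The upper and lower bounds then have the same limit $1-e^{-\kappa}$. This proves Theorem 2. □

The proof also covers inputs without a first-order effect. Suppose exactly $d\ge1$ of the $\sigma_i$ are positive. Define $\mathcal W$ through the smallest sample size among these $d$ sources, and require every other sample size to be at least a fixed fraction of it. Theorem 1 still gives (12), and only the $d$ sources need to be embedded. The rule in the lower bound samples the other sources at the end. Theorem 2 then holds with $d$ in place of $m$.

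## 5 CONCLUSION

We have extended the coverage guarantee of the EL interval for input uncertainty to data-dependent and unbalanced sample sizes, under a moment of order above two and nonzero first-order effects. As the range of permitted sample sizes grows, the leading term of the sharp ball size is the same as for a single input. The number of inputs enters the second term, with coefficient $m$ for adaptive rules and $2m-1$ for selection in hindsight.

The results are asymptotic. Limits of Darling–Erdős type are approached slowly, so Corollary 2 is not a finite-sample guarantee. Like Theorem 4 of Lam and Qian (2016), our results concern the exact optimal values of (1) and leave out simulation error. We have not determined the exact worst-case coverage when both $z$ and $L$ stay fixed.
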